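# A Short Proof of Low-Rank Training Dynamics in MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yaras, Asato, Qu and Balzano (2026) bounded how far one step of gradient descent moves the hidden layer of a two-layer network outside a small block fixed at initialization. We give a simpler proof of their theorem. Its whole estimate consists of a bound on a Rayleigh quotient and an application of Bessel's inequality. The proof needs no auxiliary lemmas and treats the left and right singular subspaces by the same argument. It gives a slightly sharper bound, valid for arbitrary updates from a scaled orthogonal initialization. Separately, we show that the updates can be quantified without a spectral gap or Wedin's theorem.

## 1 Introduction

Methods such as LoRA (Hu et al., 2022) and GaLore (Zhao et al., 2024) save memory by restricting weight updates to low-dimensional subspaces. Their success raises the question of whether unrestricted training already stays near such subspaces. For deep linear networks with whitened inputs, few outputs and orthogonal initialization, Yaras et al. (2023) proved that gradient descent (GD) acts only on a small, fixed block of each hidden layer.

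Xu et al. (2026) obtained a nonlinear counterpart, which they call *Hidden-Layer Low-Rank Training*. In suitable fixed bases, it bounds the change in three of the four blocks of the first layer. The bound involves the singular values of the current gradient and the drift of its top singular subspaces. We know of no proof other than theirs. That proof compares the fixed bases with orthogonal complements of the initial singular subspaces. It requires two lemmas on subspace alignment and a different calculation on each side of the gradient. This paper shows that the comparison can be skipped.

> **Contributions**
>
> - **A short proof at full strength (Theorem 3.3).** We prove the formal version of the theorem, with its constant $1$, for all widths $m\ge d$ and all iterations. The complete proof is Appendix A.1.
> - **Quantification without a spectral gap (Proposition 3.5).** When the gradient norm decays geometrically, we bound the updates explicitly without any perturbation theory for singular subspaces. The main proof does not use this result.

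**Related work.** The choice of subspace is due to Xu et al. (2026), following Yaras et al. (2023), and the linear algebra we use is classical. Section 4 gives detailed credit and compares the two proofs.

## 2 Problem Setup

We work in the setting of Xu et al. (2026), with slightly lighter notation.

**Notation.** The singular values of a matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. We write $\|M\|_F$ for the Frobenius norm, $\|M\|_{\max}$ for the largest absolute entry, and $\odot$ for the entrywise product. If $Z$ has orthonormal columns, then $\|MZ\|_F\le\|M\|_F$ and $\|Z^\top M\|_F\le\|M\|_F$ whenever the products are defined. This is *Bessel's inequality*, applied to each row or column of $M$.

**Data.** The inputs are $X\in\mathbb R^{d\times N}$ and the labels are $Y\in\mathbb R^{K\times N}$. Put $p:=d-2K$.

**Network architecture.** The network computes $W_2\,\phi(W_1X)$, where $\phi$ acts entrywise. The layer $W_1\in\mathbb R^{m\times d}$ is trained and $W_2\in\mathbb R^{K\times m}$ is frozen.

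**Training.** Let $G(t)$ be the gradient of $\frac12\|W_2\phi(W_1X)-Y\|_F^2$ at $W_1=W_1(t)$. GD with step size $\eta>0$ is the recursion

$$
W_1(t+1)=W_1(t)-\eta\,G(t). \tag{1}
$$

## 3 Analysis on Two-Layer Networks

This section states our results. Their proofs are in Appendix A.

### 3.1 Definitions and Assumptions

**Definition 3.1 (Principal angles).** Let $P,Q\in\mathbb R^{n\times K}$ have orthonormal columns. Their principal angles $\psi_1,\dots,\psi_K\in[0,\pi/2]$ are given by $\cos\psi_j=\sigma_j(P^\top Q)$, and

$$
\|\sin\Psi(P,Q)\|_2^2:=\sum_{j=1}^K\sin^2\psi_j=K-\|P^\top Q\|_F^2. \tag{2}
$$

Fix any singular value decomposition of each $G(t)$. Let $L(t)\in\mathbb R^{m\times K}$ and $R(t)\in\mathbb R^{d\times K}$ hold its top $K$ left and right singular vectors. Their drift from initialization is

$$
A(t):=\max\big\{\|\sin\Psi(L(t),L(0))\|_2,\ \|\sin\Psi(R(t),R(0))\|_2\big\}.
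$$

**Assumption 3.2 (Dimensions and initialization).** We have $m\ge d>2K$, and $W_1(0)^\top W_1(0)=\epsilon^2I_d$ for some $\epsilon>0$.

Xu et al. also assume whitened data, a smooth activation, a full-rank second layer, bounded residuals, and upper bounds on $\epsilon$ and $\eta$. The theorem below needs none of these.

### 3.2 Main Results

> **Theorem 3.3 (Hidden-layer low-rank training).** Suppose Assumption 3.2 holds, and let $W_1(t)$ follow (1) for any sequence of matrices $G(t)\in\mathbb R^{m\times d}$. Then there are orthogonal matrices $U\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{d\times d}$, determined by $W_1(0)$ and $G(0)$, with the following property. Write
>
> $$
> W_1(t)=U\begin{bmatrix}\widetilde W_{1,1}(t)&\widetilde W_{1,2}(t)\\ \widetilde W_{1,3}(t)&\widetilde W_{1,4}(t)\end{bmatrix}V^\top,
> $$
>
> where $\widetilde W_{1,1}(t)$ is $(m-p)\times2K$ and $\widetilde W_{1,4}(t)$ is $p\times p$. Then
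>
> $$
> \widetilde W_{1,2}(0)=0,\qquad \widetilde W_{1,3}(0)=0,\qquad \widetilde W_{1,4}(0)=\epsilon I_p, \tag{3}
> $$
>
> and for every $t\ge0$ and $i\in\{2,3,4\}$, with $\sigma_j:=\sigma_j(G(t))$,
>
> $$
> \frac{\|\widetilde W_{1,i}(t+1)-\widetilde W_{1,i}(t)\|_F}{\sqrt p}\le\eta\sqrt{(\sigma_1^2-\sigma_{K+1}^2)\,\frac{A^2(t)}{p}+\sigma_{K+1}^2}. \tag{4}
> $$

**Discussion on Theorem 3.3.** Equation (3) gives $\|\widetilde W_{1,4}(0)\|_F/\sqrt p=\epsilon$. Enlarging $\sigma_1^2-\sigma_{K+1}^2$ to $\sigma_1^2$ in (4) gives exactly the bound of Xu et al. Theorem 3.3 therefore contains both the statement in their Section 3.2 and the formal version in their Appendix D.

Since the matrices $G(t)$ are arbitrary, the theorem also applies to any single layer of a deeper network that satisfies Assumption 3.2. It applies to any optimizer if $G(t)$ denotes the update direction. Properties of the network matter only when one wants the right side of (4) to be small.

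**Proof sketch.** We choose the last $p$ columns $V_2$ of $V$ orthogonal to $R(0)$, and the last $p$ columns $U_2$ of $U$ orthogonal to $L(0)$. The quantity $\|G(t)V_2\|_F^2$ is a weighted sum of squared singular values, with total weight $p$. By Bessel's inequality, the top $K$ of them carry weight at most $A^2(t)$. The same holds for $G(t)^\top U_2$, and these two products control all three blocks.

**Quantifying the updates.** To obtain explicit rates, Xu et al. impose three further conditions on the gradient: decay of its norm, comparable decay of its top singular values, and a spectral gap along the trajectory. We use only the first.

**Assumption 3.4 (Smoothness and decay).** The data satisfy $XX^\top=I_d$. The derivative $\phi'$ is $\mu$-Lipschitz and satisfies $|\phi'|\le\beta$. There are $C>0$ and $q\in(0,1)$ such that $\|G(t)\|_F\le Cq^t$ for all $t\ge0$.

> **Proposition 3.5.** Let $G(t)$ be the gradient from Section 2, and suppose Assumptions 3.2 and 3.4 hold. Set
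>
> $$
> \kappa:=\mu\,\big\|W_2^\top\big(W_2\phi(W_1(0)X)-Y\big)\big\|_{\max},\qquad \gamma:=\kappa+\beta^2\sigma_1^2(W_2).
> $$
>
> In the bases constructed for Theorem 3.3, for every $t\ge0$ and $i\in\{2,3,4\}$,
>
> $$
> \|\widetilde W_{1,i}(t+1)-\widetilde W_{1,i}(t)\|_F\le\eta\left[\kappa\sqrt d\,\epsilon\,q^t+C\Big(1+\frac{\gamma\eta}{1-q}\Big)q^t(1-q^t)\right].
> $$

**Discussion on Proposition 3.5.** In the regime of Xu et al., $1-q$ is of order $\eta$, so $\eta/(1-q)$ is bounded. The second term then has the same profile in $t$ as the corollary to their theorem. The two statements are not identical. Their corollary estimates the right side of their theorem, whereas ours estimates the updates themselves and keeps a term of order $\epsilon q^t$ at every iteration.

## 4 Related Work

**Invariant subspaces in training.** Yaras et al. (2023) proved an exact block decomposition for deep linear networks, with an inactive block of dimension $d-2K$. Xu et al. (2026) adapted the construction to nonlinear networks. We take three things from them: the definition of $U_2$ and $V_2$, the reduction to $G(t)V_2$ and $G(t)^\top U_2$, and the split of the spectrum at index $K$.

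**Comparison with the original proof.** The simplification lies in the estimate of those two products. The original estimate has three ingredients:

1. A lemma relating principal angles, the distance between projectors, and a basis of an orthogonal complement.
2. A lemma showing that alignment with a complement does not increase when it is carried between $\mathbb R^d$ and $\mathbb R^m$ by a semi-orthogonal matrix.
3. Two separate chains of inequalities. One enlarges $V_2$ to the trailing right singular vectors of $G(0)$. The other pulls $U_2$ back to $\mathbb R^d$, enlarges it there, and returns to $\mathbb R^m$ through the second lemma.

We observe instead that $[R(0)\ \ V_2]$ and $[L(0)\ \ U_2]$ both have orthonormal columns, and that the estimate needs nothing else. The single line (7) then replaces both lemmas and both enlargements. The left side needs no calculation of its own. The remaining lemmas of Xu et al. serve their corollary, and we do not count them as savings for the theorem.

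Our route also avoids two small repairs that the original needs. The intersection that defines $V_2$ there can have dimension greater than $p$. In addition, when $m>d$, the $d-K$ trailing left singular vectors used there do not span the whole complement of $L(0)$.

**Trace inequalities.** Writing a trace as a sum of eigenvalues weighted by squared projections is the standard argument for the maximum principle of Fan (1949). Reiß and Wahl (2020) use such weights to compare the excess reconstruction error of PCA with a squared subspace distance. Our estimate is an instance of this classical technique.

**Low-rank gradients.** Ba et al. (2022), Sonthalia et al. (2025) and Xu et al. (2026) show that a first-layer gradient is nearly low rank by splitting $\phi'$ into a simple main term and a remainder. Appendix A.2 uses this idea, together with a variant of the Lipschitz estimate of Xu et al. Where they apply the perturbation theorem of Wedin (1972), we use the elementary identity (10).

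## 5 Conclusion

The hidden-layer low-rank training theorem follows from a dimension count, a Rayleigh quotient bound and Bessel's inequality. In particular, it holds for every sequence of updates from a scaled orthogonal initialization.

### 5.1 Limitations and Future Work

**Limitations.** Like the original, Theorem 3.3 does not assert that $A(t)$ or $\sigma_{K+1}(G(t))$ stays small. Proposition 3.5 assumes decay of the gradient, and its second term need not vanish as $\epsilon\to0$.

**Future work.** It would be useful to find conditions on the data and activation that keep these two quantities small throughout training. For deep networks, our theorem gives each layer its own bases. It does not cover the bases that Xu et al. propagate from the first layer in their experiments.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.3

**The bases.** The matrices $R(0)$ and $W_1(0)^\top L(0)$ have $2K$ columns in total. We can therefore choose $V_2\in\mathbb R^{d\times p}$ with orthonormal columns orthogonal to all of them. Put $U_2:=W_1(0)V_2/\epsilon$. Then $L(0)^\top U_2=0$, and Assumption 3.2 gives $U_2^\top U_2=I_p$ and $U_2^\top W_1(0)=\epsilon V_2^\top$.

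Extend these to orthogonal matrices $U=[U_1\ \ U_2]$ and $V=[V_1\ \ V_2]$. The identities $W_1(0)V_2=\epsilon U_2$ and $U_2^\top W_1(0)=\epsilon V_2^\top$ give (3).

By (1), the increments of blocks 2 and 4 are submatrices of $-\eta\,U^\top G(t)V_2$, and that of block 3 is a submatrix of $-\eta\,U_2^\top G(t)V$. Hence, for $i\in\{2,3,4\}$,

$$
\|\widetilde W_{1,i}(t+1)-\widetilde W_{1,i}(t)\|_F\le\eta\max\big\{\|G(t)V_2\|_F,\ \|G(t)^\top U_2\|_F\big\}. \tag{5}
$$

**The estimate.** Write $G=G(t)$ and $R=R(t)$. The columns of $R$ are eigenvectors of $G^\top G$ with eigenvalues at most $\sigma_1^2$, and the eigenvalues on their orthogonal complement are at most $\sigma_{K+1}^2$. So every unit vector $v$ satisfies

$$
\|Gv\|_2^2\le\sigma_1^2\,\|R^\top v\|_2^2+\sigma_{K+1}^2\big(1-\|R^\top v\|_2^2\big). \tag{6}
$$

Since $[R(0)\ \ V_2]$ has orthonormal columns and $\|R\|_F^2=K$, Bessel's inequality and (2) give

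$$
\|R^\top V_2\|_F^2\le K-\|R^\top R(0)\|_F^2\le A^2(t). \tag{7}
$$

Summing (6) over the $p$ columns of $V_2$ and using (7), we obtain

$$
\|GV_2\|_F^2\le(\sigma_1^2-\sigma_{K+1}^2)\,A^2(t)+p\,\sigma_{K+1}^2.
$$

This argument works for a matrix $G$ of any shape, and $[L(0)\ \ U_2]$ also has orthonormal columns. Replacing $(G,R,R(0),V_2)$ by $(G^\top,L(t),L(0),U_2)$ therefore gives the same bound for $\|G^\top U_2\|_F^2$. Substituting into (5) proves (4). $\qquad\blacksquare$

### A.2 Proof of Proposition 3.5

Let $E(t):=W_2^\top\big(W_2\phi(W_1(t)X)-Y\big)$ and $D(t):=\phi'(W_1(t)X)$. Then $\kappa=\mu\|E(0)\|_{\max}$, and the chain rule gives $G(t)=(E(t)\odot D(t))X^\top$. Since $XX^\top=I_d$, right multiplication by $X$ or $X^\top$ does not increase the Frobenius norm.

For $M\in\mathbb R^{m\times d}$, put

$$
\nu(M):=\max\big\{\|MV_2\|_F,\ \|M^\top U_2\|_F\big\}.
$$

This is a seminorm with $\nu(M)\le\|M\|_F$. By (5), it suffices to bound $\nu(G(t))$.

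**The initial gradient.** Let $G_K$ be the singular value decomposition of $G(0)$ truncated to its top $K$ terms. The choice of $U_2$ and $V_2$ gives $\nu(G_K)=0$. The theorem of Eckart and Young (1936) states that $\|G(0)-G_K\|_F\le\|G(0)-B\|_F$ for every $B$ of rank at most $K$. We take $B=\phi'(0)E(0)X^\top$, which qualifies because $W_2$ has $K$ rows. Subtracting $\phi'(0)$ entrywise, we get

$$
\nu(G(0))\le\|G(0)-G_K\|_F\le\big\|E(0)\odot\big(D(0)-\phi'(0)\big)\big\|_F\le\kappa\|W_1(0)\|_F=\kappa\sqrt d\,\epsilon. \tag{8}
$$

**The change in the gradient.** We have

$$
G(t)-G(0)=\Big[\big(E(t)-E(0)\big)\odot D(t)+E(0)\odot\big(D(t)-D(0)\big)\Big]X^\top.
$$

Let $\delta:=\|W_1(t)-W_1(0)\|_F$. Assumption 3.4 gives

$$
\|E(t)-E(0)\|_F\le\beta\sigma_1^2(W_2)\,\delta,\qquad \|D(t)\|_{\max}\le\beta,\qquad \|D(t)-D(0)\|_F\le\mu\delta.
$$

Therefore

$$
\nu\big(G(t)-G(0)\big)\le\gamma\delta\le\gamma\eta\sum_{s=0}^{t-1}Cq^s=\frac{C\gamma\eta}{1-q}\,(1-q^t). \tag{9}
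$$

**Combining the bounds.** Apply $\nu$ and the triangle inequality to the identity

$$
G(t)=q^t\,G(0)+q^t\big(G(t)-G(0)\big)+(1-q^t)\,G(t). \tag{10}
$$

Bounding the three terms by (8), (9) and $\nu(G(t))\le Cq^t$, respectively, yields

$$
\nu(G(t))\le\kappa\sqrt d\,\epsilon\,q^t+C\Big(1+\frac{\gamma\eta}{1-q}\Big)q^t(1-q^t).
$$

The proposition now follows from (5). $\qquad\blacksquare$
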